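\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[total={6.15in,8.25in}]{geometry}
\usepackage{mdframed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\ve}{\varepsilon}
\newcommand{\bq}{\bar q}

\begin{document}

\title{\bf A sharp mesh-free lower bound theory for\\ $\ell_p$-$\ell_q$ image restoration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract.}
Penalizing the $p$th powers ($0<p<1$) of the differences of an image keeps the nonzero differences away from zero, but the known lower bounds vanish as the mesh is refined. We determine what remains true without a mesh. For the continuum model in the plane, with any $L^q$ fidelity ($1\le q<\infty$) and regularization parameter $\alpha\le1$, we prove that every minimizer consists of $O(\alpha^{-2})$ constant regions and that all its edges have contrast at least $c\,\alpha^{2/(\min\{q,2\}-p)}$. The constants do not depend on the normalized data or forward operator, and both exponents are optimal for $1\le q\le2$. In every dimension $d$ we obtain $O(\alpha^{-d})$ regions when $q>1+p$. The method also shows that minimizers of Kobayashi--Warren--Carter type energies are piecewise constant in every dimension. On square grids, by contrast, no mesh-independent lower bound on the contrast exists. The proofs start from a support shrinking algorithm that merges regions.

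\medskip
\noindent\textbf{Keywords.} non-Lipschitz regularization, lower bound theory, support shrinking, nonconvex total variation, optimal partitions

\medskip
\noindent\textbf{Mathematics subject classification (2020).} 49Q20, 49N60, 90C26, 94A08

\section{Introduction}

Nonconvex regularization is widely used to restore signals and images with sharp edges. A basic model combines an $\ell_p$ penalty, $0<p<1$, with an $\ell_q$ fidelity, $1\le q<\infty$, where $q$ is chosen according to the noise. Liu, Zhao and Wu~\cite{LZW} solved this model for sparse vectors by an iteration that never enlarges the support. They also showed that the nonzero entries of the iterates stay away from zero. For images the sparse object is the gradient. On a grid of width $h$ in a box $\Omega\subset\bbR^d$, the model reads
\begin{equation}\label{eq:grid}
 \min_u\ h^{d-1}\sum_{i\sim j}|u_i-u_j|^p+\frac1{q\alpha}\|Au-f\|_q^q ,
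\end{equation}
where $i\sim j$ runs over neighboring pixels, $A$ is the forward operator and $f$ is the observation. A lower bound on the nonzero differences says that the restored image consists of flat regions separated by visible edges. This is a main reason for choosing $p<1$.

For $q=2$, however, the usual argument gives a bound of order $(\alpha h^{d-1})^{1/(2-p)}$, which tends to zero with $h$. It leaves open whether a finely resolved solution can have arbitrarily many regions and arbitrarily faint edges. We therefore study the continuum problem
\begin{equation}\label{eq:model}
 \min_u\ \calE(u):=\int_{J_u}|u^+-u^-|^p\,d\calH^{d-1}+\frac1{q\alpha}\|Au-f\|_q^q
\end{equation}
over functions $u\in BV(\Omega;[0,1])$ whose derivative is concentrated on the jump set $J_u$. Problem~\eqref{eq:grid} is its restriction to functions that are constant on pixels. An admissible function may have infinitely many values and a dense jump set of infinite measure. Three lines of earlier work are relevant.

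The first is the finite-dimensional lower bound theory. It was developed by Nikolova~\cite{Nik} for edges and by Chen, Xu and Ye~\cite{CXY} for sparse vectors. It was extended to box constraints~\cite{CNZ}, to isotropic differences~\cite{ZW}, and to the iterates of support shrinking algorithms~\cite{LZW,ZJW}. These results concern a fixed discretization. The difficulties of passing to function spaces are discussed in~\cite{HVW}.

The second concerns continuum models on an interval. Giga, Kubo, Kuroda, Okamoto and Sakakibara~\cite{GKKOS} proved that one-dimensional minimizers of Kobayashi--Warren--Carter type energies are piecewise constant, and they bounded the number of jumps. In higher dimensions they proved existence. Related one-dimensional problems are analyzed in~\cite{GP,LMS}. On an interval every edge has measure one, so the difficulty of short edges does not arise.

The third is the theory of optimal partitions. Finiteness is known for the piecewise constant Mumford--Shah model, which corresponds to $p=0$~\cite{CT,MT,KLM}. Elimination results are known for finitely many fluids with fixed surface tensions~\cite{Leo}. In both cases the cost of an interface per unit area is bounded below by assumption, whereas for~\eqref{eq:model} this is what must be proved. In the plane, the penalty in~\eqref{eq:model} is also the branched transport cost of the rotated gradient. Interior regularity for that cost, without a fidelity term, is studied in~\cite{Xia}.

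In this paper we give a lower bound theory for~\eqref{eq:model}. Put $\bq=\min\{q,2\}$. If $d=2$ or $q>1+p$, every minimizer consists of at most $C\alpha^{-d}$ constant regions (Theorem~\ref{thm:finite}). If $d=2$, then for all $0<p<1\le q<\infty$ every minimizer satisfies
\[
 |u^+-u^-|\ \ge\ c\,\alpha^{2/(\bq-p)}\qquad \calH^1\text{-a.e. on }J_u
\]
(Theorem~\ref{thm:lower}). Thus the mesh width in the classical bound is replaced by the length $\alpha$, which the model itself selects. Both estimates are optimal for $1\le q\le2$. The second one depends on rotation invariance: for~\eqref{eq:grid} with $d=q=2$, the decay $h^{1/(2-p)}$ really occurs. We also prove piecewise constancy in all dimensions for the smooth, strongly concave penalties of the type considered in~\cite{GKKOS} (Theorem~\ref{thm:kwc}).

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:algo} presents the support shrinking algorithm and estimates that are uniform over meshes. Section~\ref{sec:finite} transfers them to the continuum, and section~\ref{sec:lower} proves the lower bound. Examples showing sharpness are given in section~\ref{sec:ex}, and conclusions in section~\ref{sec:con}.

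\section{Some notations and preliminaries}\label{sec:pre}

Throughout, $\Omega\subset\bbR^d$ is a bounded open box, $d\ge2$, and $0<\alpha\le1$. Let $Y$ be a finite measure space and let $\|f\|_{L^\infty(Y)}\le2$. We assume that the linear operator $A$ has norm at most one from $L^1(\Omega)$ to $L^1(Y)$ and from $L^\infty(\Omega)$ to $L^\infty(Y)$. This covers denoising, deblurring and inpainting. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $p$, $q$ and $\Omega$.

Let $X$ be the set of measurable functions from $\Omega$ to $[0,1]$. We use the standard theory of $BV$ functions~\cite{AFP}. The size of the jump of $u$ is $[u]=|u^+-u^-|$. For a set $V$, we write $\partial^*V$ for its reduced boundary, $\Per(V;U)$ for its perimeter in $U$, and $\Per(V)=\Per(V;\Omega)$. The closed set $\spt V$ consists of the points all of whose neighborhoods meet $V$ in positive measure.

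For a continuous, concave, increasing function $\phi$ on $[0,1]$ with $\phi(0)=0$, and for $u\in X\cap BV(\Omega)$, define
\begin{equation}\label{eq:F}
 \calF(u;U)=\int_{J_u\cap U}\phi([u])\,d\calH^{d-1}+\phi'(0+)\,|Du|(U\setminus J_u),
\end{equation}
with $\infty\cdot0=0$. Put $\calF(u)=\calF(u;\Omega)$, and $\calF=\infty$ outside $BV$. Except in Lemmas~\ref{lem:quant} and~\ref{lem:approx} and Theorem~\ref{thm:kwc}, we take $\phi(t)=t^p$. Then~\eqref{eq:model} is the minimization of $\calE=\calF+\calG$ over $X$, where $\calG$ is the fidelity term.

There is $\Lambda=C/\alpha\ge1$ such that, for all $u,v\in X$,
\begin{align}
 |\calG(v)-\calG(u)|&\le\Lambda\|v-u\|_1,\label{eq:G1}\\
 \calG(v)-\calG(u)&\le\int_\Omega g_u\,(v-u)+\Lambda\|v-u\|_{\bq}^{\bq},\label{eq:G2}
\end{align}
where $g_u\in L^\infty(\Omega)$ does not depend on $v$. Indeed, $|Au-f|\le3$, which gives~\eqref{eq:G1}. For $q=1$ take $g_u=0$. For $q>1$, the derivative of $|\cdot|^q$ is $(\bq-1)$-H\"older on $[-3,3]$, and $A$ is bounded on $L^{\bq}$ by interpolation. Sections~\ref{sec:algo}--\ref{sec:lower} use no other property of $\calG$. By~\eqref{eq:G1}, a minimizer $u$ of $\calE$ is a \emph{$\Lambda$-minimizer}, meaning that
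\begin{equation}\label{eq:Lmin}
 \calF(u)\le\calF(v)+\Lambda\|v-u\|_1\qquad\text{for all }v\in X.
\end{equation}

A \emph{step function} is an element of $X\cap BV(\Omega)$ with finitely many values. A \emph{mesh} is a finite partition of $\Omega$ into cells of positive measure and finite perimeter. It is \emph{polygonal} if $d=2$ and the cells are convex polygons. A \emph{mesh function} is constant on each cell. Two disjoint sets are \emph{adjacent} if their reduced boundaries share a set of positive $\calH^{d-1}$ measure. The next two lemmas are proved in the appendix.

\begin{lemma}\label{lem:quant}
Let $\calF(u)<\infty$ and $\delta=1/n$ with $n\in\mathbb N$. Put $u_\xi=\delta\lfloor u/\delta+\xi\rfloor$, where $\xi$ is uniform on $[0,1)$. Then $u_\xi$ is almost surely a step function, $|u_\xi-u|\le\delta$, $\mathbb E u_\xi=u$, and
\[
 \mathbb E\,\calF(u_\xi)\le\calF(u)-\int_{J_u}(\phi-\phi_\delta)([u])\,d\calH^{d-1}.
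\]
Here $\phi_\delta\le\phi$ is the piecewise linear interpolant of $\phi$ at the multiples of $\delta$.
\end{lemma}

\begin{lemma}\label{lem:approx}
\begin{enumerate}
\item If $\calF(u)<\infty$, there are meshes and mesh functions $u_n\to u$ in $L^1$ with $\limsup\calF(u_n)\le\calF(u)$. For $d=2$ the meshes can be taken polygonal.
\item Let $u_n$ be step functions with at most $N$ values and bounded $\calF(u_n)$. Then a subsequence converges in $L^1$ to a step function $u$ with at most $N$ values, and $\calF(u)\le\liminf\calF(u_n)$ along it.
\end{enumerate}
\end{lemma}

Let $u$ be a step function and let $U\subset\Omega$ be open. A \emph{piece in $U$} is a set $V\subset U$ of finite perimeter on which $u$ has a constant value $t$, and such that $U\cap\partial^*V\subset J_u$ up to an $\calH^{d-1}$-null set. The trace of $u$ from outside $V$ then takes finitely many \emph{outer values} $t+y_j$, with $0<|y_j|\le1$, on parts of $U\cap\partial^*V$ of measures $w_j>0$. For a piece in $\Omega$ and $t+s\in[0,1]$,
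\begin{equation}\label{eq:H}
 \calF(u+s1_V)-\calF(u)=H(s):=\sum_jw_j\big(\phi(|y_j-s|)-\phi(|y_j|)\big),\qquad\sum_jw_j=\Per(V).
\end{equation}

Finally, the relative isoperimetric inequality gives $\Per(V)\ge c|V|^{(d-1)/d}$ when $|V|\le|\Omega|/2$. Hence, for $L\ge1$ and disjoint sets $V_1,\dots,V_n$ of positive measure,
\begin{equation}\label{eq:count}
 \Per(V_i)\le L|V_i|\ \text{ for all }i\quad\Longrightarrow\quad n\le CL^d .
\end{equation}

\section{Motivation and the support shrinking algorithm}\label{sec:algo}

\begin{proposition}\label{prop:weak}
Let $u$ minimize $\calE$ over $X$, or over the functions on a given mesh. Then
\[
 \calH^{d-1}\big(\{x\in J_u:[u](x)\le t\}\big)\le C\Lambda\,t^{\bq-p}\qquad\text{for all }t>0.
\]
\end{proposition}

\begin{proof}
The function $u_\xi$ of Lemma~\ref{lem:quant} is admissible in both cases. By~\eqref{eq:G2}, $\mathbb E\,\calG(u_\xi)\le\calG(u)+\Lambda|\Omega|\delta^{\bq}$. Therefore $\int_{J_u}(\phi-\phi_\delta)([u])\le\Lambda|\Omega|\delta^{\bq}$. For $\delta/4<s\le\delta/2$ we have
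\[
 (\phi-\phi_\delta)(s)=s^p-s\delta^{p-1}\ge(1-2^{p-1})(\delta/4)^p .
\]
So the jumps with size in this range have measure at most $C\Lambda\delta^{\bq-p}$. Comparison with $v=0$ gives $\calF(u)\le\Lambda|\Omega|$, which controls the jumps larger than $1/2$. Summing over $\delta=2^{-k}$ proves the claim.
\end{proof}

On a grid every edge has measure at least $h^{d-1}$, so Proposition~\ref{prop:weak} gives the mesh-dependent bound
\begin{equation}\label{eq:classical}
 [u]\ge c\,(\alpha h^{d-1})^{1/(\bq-p)} .
\end{equation}
To remove $h$, we must show that faint edges cannot be short. The first step is to exclude small regions. The next lemma shows that a piece with few outer values can always save a fixed fraction of its boundary cost by adopting one of them. Put $\gamma=1+2/(1-2^{p-1})$.

\begin{lemma}\label{lem:merge}
Let $H(s)=\sum_{j=1}^mw_j(|y_j-s|^p-|y_j|^p)$ with $w_j>0$ and $y_j\ne0$, and let $L\ge0$. If $H(y_j)\ge-L|y_j|^p$ for all $j$, then $\sum_jw_j\le\gamma^mL$.
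\end{lemma}

\begin{proof}
Order the points so that $|y_1|\le\dots\le|y_m|$. Let $H_k$ be the sum of the terms with $j\ge k$, and let $L_k=L+w_1+\dots+w_{k-1}$. Since $|y-s|^p-|y|^p\le|s|^p$, we have $H_k(y_j)\ge-L_k|y_j|^p$ for all $j$.

Fix $k$, and assume by symmetry that $a=y_k>0$. If $y_j>0$ for all $j\ge k$, then $H_k(a)\le-w_ka^p$, so $w_k\le L_k$. Otherwise let $-b$ be the largest negative $y_j$ with $j\ge k$; then $b\ge a$. Let $s$ equal $a$ with probability $b/(a+b)$ and $-b$ with probability $a/(a+b)$. Then $\mathbb Es=0$ and $\mathbb E|s|^p\le2a^p$. Every term of $H_k$ is concave on $[-b,a]$ and vanishes at $0$, so its expectation is nonpositive. Keeping only the $k$th term gives
\[
 -2L_ka^p\le\mathbb EH_k(s)\le w_ka^p\Big(\Big(\frac a{a+b}\Big)^{1-p}-1\Big)\le-(1-2^{p-1})w_ka^p .
\]
In both cases $L_{k+1}\le\gamma L_k$. Hence $\sum_jw_j\le L_{m+1}\le\gamma^mL$.
\end{proof}

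The \emph{regions} of a mesh function are the maximal unions of cells that have the same value and are connected through adjacent cells. They are pieces in $\Omega$. Lemma~\ref{lem:merge} suggests the following version of the support shrinking principle of~\cite{LZW}.

\begin{mdframed}[frametitle={SSRM: Support Shrinking by Region Merging},frametitlerule=true]
\noindent\textbf{Initialization:} Choose a mesh and a mesh function $u^{(0)}\in X$.

\noindent\textbf{Iteration:} For $k=0,1,\dots$:

\noindent 1. Look for adjacent regions $V,V'$ of $u^{(k)}$ such that giving $V$ the value of $V'$ does not increase $\calE$. Stop if there are none.

\noindent 2. Make this change and call the result $u^{(k+1)}$.
\end{mdframed}

Each step shrinks the support of $Du^{(k)}$ and reduces the number of regions, so SSRM terminates. Lemma~\ref{lem:merge} is useful for its output when many regions have few neighbors, as they do in the plane. For $q>1+p$ the number of neighbors turns out not to matter. The reason is the classical fact that $|y|^p$ is, up to a factor, the fundamental solution of the fractional Laplacian of order $1+p$ on the line.

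\begin{lemma}\label{lem:frac}
Let $q>1+p$, and let $V$ be a piece in $\Omega$ of a step function $u$. If $\calE(u+s1_V)\ge\calE(u)$ whenever $u+s1_V\in X$, then $\Per(V)\le C\Lambda|V|$.
\end{lemma}

\begin{proof}
Put $\psi(s)=(1+s)^p+|1-s|^p-2$. This function is negative on $(0,1]$ and increases to infinity on $[1,\infty)$. So it changes sign at a single point $s_0$. The function
\[
 s^{-1-p}\big((1+s)^{1+p}+\sgn(1-s)|1-s|^{1+p}-2\big)
\]
tends to zero at $0$ and at $\infty$, and its derivative is $-(1+p)\psi(s)s^{-2-p}$. Thus $\int_0^\infty\psi(s)s^{-2-p}ds=0$. Let $\beta=(1+p+\bq)/2\in(1+p,\bq)$ and $\Psi(T)=\int_0^T\psi(s)s^{-1-\beta}ds$. The sign pattern of $\psi$ gives
\[
 \Psi(\infty)<s_0^{1+p-\beta}\int_0^\infty\psi(s)s^{-2-p}ds=0 .
\]
As $\Psi$ first decreases and then increases, $\Psi<0$ on $(0,\infty)$ and $\Psi\le-c$ on $[1,\infty)$.

Use the notation of~\eqref{eq:H}, and assume by symmetry that $t\le1/2$. Let $S_+$ and $S_-$ be the sums of $w_j|y_j|^{p-1}$ over positive and negative $y_j$, respectively. By~\eqref{eq:G1}, $H(s)\ge-\Lambda s|V|$ for small $s>0$. Hence
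\[
 pS_+\le pS_-+\Lambda|V| .
\]
If $t=0$, then $S_-=0$. Otherwise~\eqref{eq:G2} gives, for $0<s\le t$,
\[
 \sum_jw_j|y_j|^p\,\psi(s/|y_j|)=H(s)+H(-s)\ge-2\Lambda s^{\bq}|V| .
\]
Multiplying by $s^{-1-\beta}$ and integrating over $(0,t)$, we get
\[
 \sum_jw_j|y_j|^{p-\beta}\,\Psi(t/|y_j|)\ge-\frac{2\Lambda|V|}{\bq-\beta}.
\]
All terms on the left are negative. Every negative $y_j$ satisfies $|y_j|\le t$, and $|y_j|^{p-\beta}\ge|y_j|^{p-1}$. Thus $S_-\le C\Lambda|V|$, and $\Per(V)\le S_++S_-\le C\Lambda|V|$.
\end{proof}

\begin{theorem}\label{thm:mesh}
A mesh function $u$ has at most $C\Lambda^d$ regions in each of the following cases:
\begin{enumerate}
\item the mesh is polygonal, and $u$ is an output of {\rm SSRM} or a minimizer of $\calE$ on the mesh;
\item the mesh is arbitrary, $q>1+p$, and $u$ is a minimizer of $\calE$ on the mesh.
\end{enumerate}
\end{theorem}

\begin{proof}
Case (ii) follows from Lemma~\ref{lem:frac} and~\eqref{eq:count}. In case (i) we use Euler's formula, as was done for $p=0$ in~\cite{KLM}. The adjacency graph of the regions is a contraction of that of the cells, so it is planar. Its average degree is less than six. Hence at least one seventh of the regions have at most six neighbors. For such a region $V$, no merging step decreases $\calE$, so~\eqref{eq:G1} gives
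\[
 H(y_j)\ge-\Lambda|V||y_j|\ge-\Lambda|V||y_j|^p .
\]
By Lemma~\ref{lem:merge}, $\Per(V)\le\gamma^6\Lambda|V|$. Now apply~\eqref{eq:count}.
\end{proof}

\section{Finiteness of continuum minimizers}\label{sec:finite}

We now pass from meshes to~\eqref{eq:model}. To reach every minimizer, we select it by a penalty, in the spirit of~\cite{CL}.

\begin{lemma}\label{lem:values}
Let $d=2$ or $q>1+p$. Then $\calE$ has a minimizer, and every minimizer is a step function with at most $C\Lambda^d$ values.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:approx}(i), there is a minimizing sequence of mesh minimizers, with polygonal meshes if $d=2$. Theorem~\ref{thm:mesh}, Lemma~\ref{lem:approx}(ii) and~\eqref{eq:G1} then give a minimizer.

Let $u$ be any minimizer, and take $u_n$ from Lemma~\ref{lem:approx}(i). The fidelity $\widetilde\calG=\calG+\frac\Lambda2\|\cdot-u\|_2^2$ satisfies~\eqref{eq:G1} and~\eqref{eq:G2} with $2\Lambda$. Let $v_n$ minimize $\calF+\widetilde\calG$ on the mesh of $u_n$. By Theorem~\ref{thm:mesh}, $v_n$ has at most $C\Lambda^d$ values. Moreover,
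\[
 \calE(u)+\tfrac\Lambda2\|v_n-u\|_2^2\le\calF(v_n)+\widetilde\calG(v_n)\le\calF(u_n)+\widetilde\calG(u_n)\le\calE(u)+o(1).
\]
Thus $v_n\to u$, and Lemma~\ref{lem:approx}(ii) completes the proof.
\end{proof}

The next estimate uses the differential inequality familiar from optimal partitions~\cite{CT,Leo}. Because of Lemma~\ref{lem:merge}, its constant does not depend on the gaps between the values.

\begin{lemma}\label{lem:density}
For each $m\ge1$ there is $c_m>0$, depending only on $m,p,d$, with the following property. Let the step function $u$ be a $\Lambda$-minimizer, and let $V$ be a piece in $U$ with at most $m$ outer values. If $x\in\spt V$, $B_r(x)\subset U$ and $\Lambda r\le c_m$, then
\[
 |V\cap B_r(x)|\ge c_mr^d,\qquad\Per(V;B_r(x))\le r^{d-1}/c_m .
\]
\end{lemma}

\begin{proof}
Put $\mu(\rho)=|V\cap B_\rho(x)|>0$. For almost every $\rho<r$, compare $u$ with $u+y_j1_{V\cap B_\rho(x)}$ in~\eqref{eq:Lmin}. The new jump on the sphere costs $|y_j|^p\mu'(\rho)$, and the last term of~\eqref{eq:Lmin} is at most $\Lambda|y_j|^p\mu(\rho)$. Lemma~\ref{lem:merge}, with the weights restricted to $B_\rho(x)$, gives
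\[
 \Per(V;B_\rho(x))\le\gamma^m\big(\mu'(\rho)+\Lambda\mu(\rho)\big).
\]
Letting $\rho\uparrow r$ proves the upper bound. The isoperimetric inequality yields $c_d'\,\mu^{(d-1)/d}\le2\gamma^m\mu'+\gamma^m\Lambda\mu$, with a dimensional constant $c_d'>0$. For small $\Lambda r$ the last term is absorbed on the left. Integration proves the lower bound.
\end{proof}

For a step function $u$, let $K_u$ be the set of points of $\Omega$ that lie in the supports of at least two level sets. It is relatively closed and contains $J_u$. After a change on a null set, $u$ is constant on each connected component of $\Omega\setminus K_u$. From now on, \emph{regions} are these components.

\begin{lemma}\label{lem:regions}
Let the step function $u$ be a $\Lambda$-minimizer. Then $\calH^{d-1}(K_u\setminus J_u)=0$, the regions are pieces in $\Omega$, and there are finitely many of them. If $d=2$, their adjacency graph is planar.
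\end{lemma}

\begin{proof}
Let $m$ be the number of values. Level sets are pieces, so by Lemma~\ref{lem:density} every point of $K_u$ lies in the essential boundary of a level set. Federer's theorem~\cite[Theorem 3.61]{AFP} gives the first claim. In particular $\calH^{d-1}(K_u)<\infty$. A region $V$ has $\Omega\cap\partial V\subset K_u$, so it has finite perimeter and is a piece. By~\eqref{eq:Lmin} and Lemma~\ref{lem:merge}, $\Per(V)\le\gamma^m\Lambda|V|$. So there are finitely many regions.

Let $d=2$. For each adjacent pair $V_i,V_j$ choose a common point of their reduced boundaries. Every other region has density zero there. By Lemma~\ref{lem:density}, a small disc about this point meets no other region. Take these discs disjoint, and in each choose a segment from $V_i$ to $V_j$. Inside each $V_i$, join the chosen endpoints by a polygonal tree $T_i$. The trees are disjoint, and the segment of the pair $(i,j)$ meets no tree except $T_i$ and $T_j$. Shorten it so that it joins these two trees and meets them only at its ends. Contracting the trees in this plane graph gives the adjacency graph.
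\end{proof}

\begin{theorem}\label{thm:finite}
Let $d=2$ or $q>1+p$. Problem~\eqref{eq:model} has a minimizer. For every minimizer $u$, the relatively closed set $K_u$ agrees with $J_u$ up to an $\calH^{d-1}$-null set, and $\calH^{d-1}(K_u)\le C\alpha^{-1}$. The set $\Omega\setminus K_u$ has at most $C\alpha^{-d}$ connected components, and $u$ is constant on each.
\end{theorem}

\begin{proof}
In view of Proposition~\ref{prop:weak} and Lemmas~\ref{lem:values} and~\ref{lem:regions}, only the number of regions remains to be bounded. By Lemma~\ref{lem:regions}, the proof of Theorem~\ref{thm:mesh} applies to them without change.
\end{proof}

The same approach treats penalties with $\phi'(0+)<\infty$, for which smooth functions have finite energy. The choice $\phi(t)=t/(1+t)$ in~\eqref{eq:F} is the Kobayashi--Warren--Carter total variation of~\cite{GKKOS}.

\begin{theorem}\label{thm:kwc}
Let $q\ge2$. Let $\phi\in C([0,1])\cap C^2((0,1])$ satisfy $\phi(0)=0$, $\phi'\ge\kappa$ and $\phi''\le-\kappa$, where $0<\kappa\le1$. In every dimension, $\calF+\calG$ has a minimizer over $X$, and every minimizer takes at most $C(\kappa\alpha)^{-d}$ values. The same bound holds for every local minimizer on every mesh.
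\end{theorem}

\begin{proof}
Let $V$ be a region of a local minimizer on a mesh, with value $t$. If $0<t<1$, then~\eqref{eq:G2} gives $H(s)+H(-s)\ge-2\Lambda s^2|V|$ for small $s$. Hence $\kappa\Per(V)\le-H''(0)\le2\Lambda|V|$. If $t\in\{0,1\}$, all $y_j$ have the same sign, and the one-sided derivative together with~\eqref{eq:G1} gives $\kappa\Per(V)\le\Lambda|V|$. So~\eqref{eq:count} proves the last statement. Use it in place of Theorem~\ref{thm:mesh} in the proof of Lemma~\ref{lem:values}.
\end{proof}

\section{Lower bound theory}\label{sec:lower}

In this section $d=2$ and $u$ is a minimizer of~\eqref{eq:model}. Theorem~\ref{thm:finite} still allows two large regions with almost equal values to meet along a very short edge. We exclude this by showing that, at scales below $\alpha$, a union of regions with almost equal values has no narrow neck.

Extend $u$ by even reflections to a $3\times3$ block of copies of $\Omega$. This creates no jumps on the reflection lines. Adding~\eqref{eq:Lmin} over the copies shows that the extension is a $\Lambda$-minimizer on the block. We still call it $u$, and we put $K=K_u$. Lemmas~\ref{lem:density} and~\ref{lem:regions} apply to it, and Proposition~\ref{prop:weak} holds with an extra factor nine. Fix $r_1=c/\Lambda$ so small that $\Lambda r_1\le\min\{1,c_{12}\}$ and that $B_{r_1}(x)$ lies in the block for every $x\in\Omega$. We fix $x\in\Omega$ and write $B_\rho=B_\rho(x)$.

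\begin{lemma}\label{lem:local}
There is $N$, depending only on $p$, such that $u$ takes at most $N$ values in $B_{r_1/2}$.
\end{lemma}

\begin{proof}
Let $n(\rho)$ be the number of regions meeting $B_\rho$, and let $\rho<\rho'\le r_1$. The regions meeting $B_{\rho'}$, with adjacency counted inside $B_{\rho'}$, form a planar graph. At most $n(\rho')/2$ of them have degree greater than $12$. By Lemma~\ref{lem:density}, any other region that meets $B_\rho$ has area at least $c_{12}(\rho'-\rho)^2$ in $B_{\rho'}$. Hence
\[
 n(\rho)\le\frac12\,n(\rho')+\frac{\pi r_1^2}{c_{12}(\rho'-\rho)^2}.
\]
Iterate this with $\rho_k=r_1\big(1-\frac12(\frac34)^k\big)$. Since $n(r_1)<\infty$, we obtain $n(r_1/2)\le64\pi c_{12}^{-1}\sum_{k\ge0}(8/9)^k$.
\end{proof}

Let $r=\ve r_1/4$, where $0<\ve\le\min\{1/4,c_N/2\}$ will be chosen in terms of $p$. Then $\Lambda r\le\ve$, and Lemma~\ref{lem:density} applies with $m=N$ to all discs in $B_{2r}$. In the next two proofs, constants depend only on $p$.

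\begin{lemma}\label{lem:disc}
There is $\eta\in(0,1)$, depending only on $p$, such that every component $V$ of $B_r\setminus K$ that meets $B_{r/8}$ contains a disc of radius $3\eta r$.
\end{lemma}

\begin{proof}
The set $V$ is a piece in $B_r$. Take $y\in V\cap B_{r/8}$. By Lemma~\ref{lem:density}, $|V\cap B_{r/8}(y)|\ge cr^2$ and $\Per(V;B_{r/4}(y))\le Cr$. Suppose that $V$ contains no disc of radius $\rho\le r/16$. A maximal $4\rho$-separated subset of $V\cap B_{r/8}(y)$ has at least $cr^2/\rho^2$ points. Each lies within distance $\rho$ of a point $z_k\in\partial V\cap K$. The discs $B_\rho(z_k)$ are disjoint and lie in $B_{r/4}(y)$.

Each $z_k$ belongs to $\spt V$ and to the support of a level set with a different value. By Lemma~\ref{lem:density} and the relative isoperimetric inequality, $\Per(V;B_\rho(z_k))\ge c\rho$. Summing gives $cr^2/\rho\le Cr$. This is false when $\rho/r$ is a sufficiently small constant.
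\end{proof}

Let $a$ be a value of $u$ in $B_{2r}$. We call $\tau>0$ a \emph{gap for $a$} if each value $t$ of $u$ in $B_{2r}$ is either \emph{near}, meaning $|t-a|\le\tau$, or \emph{far}, meaning $\tau^p\le\ve|t-a|^p$. Let $Z$ be the union of the supports of the level sets with far values. The following lemma says that $Z$ cannot reach deep into a pocket lined with near values. We write points as $z=(z_1,z_2)$.

\begin{lemma}\label{lem:pocket}
If $\ve$ is small enough in terms of $p$, the following holds for every gap and in every orthonormal coordinate system, with any origin. Let $P\subset B_r$ be an open set bounded by finitely many segments, with $\partial P\cap Z\cap\{z_2>0\}=\emptyset$. Then $P\cap Z\subset\{z_2<\eta r\}$.
\end{lemma}

\begin{proof}
Suppose not. For each far level set $R_j$, let $h_j$ be the supremum of $z_2$ over $P\cap\spt R_j$. There are fewer than $N$ such numbers, and one of them is at least $\eta r$. Put $\zeta=\eta r/(3N)$. Some interval $(s_0,s_0+3\zeta)\subset(0,\eta r)$ contains no $h_j$. Choose $s\in(s_0,s_0+\zeta)$ with $\calH^1(K\cap\{z_2=s\})=0$. Define
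\[
 U=\{z_2>s\},\qquad W=P\cap U\cap\{u\text{ is far}\},\qquad\omega=|u-a|^p\,1_W,\qquad M=\|\omega\|_\infty>0 .
\]

The value $M$ is attained on some $R_j$ with $h_j>s$, and hence with $h_j>s+2\zeta$. So there is a disc of radius $\zeta$ in $U\cap B_{2r}$ centered at a point of $P\cap\spt R_j$. As $\partial P$ misses $Z$ in $U$, the part of $R_j\cap P$ in this disc is a piece in the disc. Lemma~\ref{lem:density} gives
\[
 \int\omega\ge c_NM\zeta^2=\lambda Mr^2,\qquad\lambda:=\frac{c_N\eta^2}{9N^2}.
\]

Let $\ell$ be the integral over $\partial U$ of the trace of $\omega$ from $U$. Then $\ell\le2rM$. Slicing vertically gives $|D_2\omega|(U)\ge\ell$. On a horizontal line, $\omega$ is supported in an interval of length $2r$, so its variation is at least $1/r$ times its integral. Thus $|D_1\omega|(U)\ge\lambda Mr$. Together these give
\begin{equation}\label{eq:below}
 |D\omega|(U)\ge\sqrt{\ell^2+(\lambda Mr)^2}.
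\end{equation}

Now let $v=a$ on $W$ and $v=u$ elsewhere. An interface inside $W$ between far values $t,t'$ disappears, which saves $|t-t'|^p\ge[\omega]$ per unit length. On $U\cap\partial^*W$ the inner value $t$ is far and the outer value is near, because $\partial P$ misses $Z$ in $U$. There the old cost is at least $|t-a|^p-\tau^p$ and the new cost is at most $\tau^p$. So the saving is at least $(1-2\ve)[\omega]$. The only other change is a new interface on $\partial U$, which costs $\ell$. Since $|u-a|\le M$ on $W$, \eqref{eq:Lmin} gives
\begin{equation}\label{eq:above}
 (1-2\ve)|D\omega|(U)\le\ell+\Lambda\pi r^2M\le\ell+\pi\ve rM .
\end{equation}
By~\eqref{eq:below} and~\eqref{eq:above}, the number $b=\ell/(rM)\in[0,2]$ satisfies $(1-2\ve)\sqrt{b^2+\lambda^2}\le b+\pi\ve$. As $\lambda$ depends only on $p$, this is impossible for small $\ve$.
\end{proof}

We fix such an $\ve$ and prove the main result.

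\begin{theorem}\label{thm:lower}
Let $d=2$ and $0<p<1\le q<\infty$. There is $c=c(p,q,\Omega)>0$ such that every minimizer $u$ of~\eqref{eq:model} satisfies
\[
 |u^+-u^-|\ge c\,\alpha^{2/(\min\{q,2\}-p)}\qquad\calH^1\text{-a.e. on }J_u .
\]
\end{theorem}

\begin{proof}
Almost every $x\in J_u$ lies in the reduced boundaries of two level sets. Fix such a point, call the two values $a$ and $a'$, and put $\delta=|a-a'|$. One of the $N$ intervals $(\delta\ve^{-k/p},\delta\ve^{-(k+1)/p})$, $0\le k<N$, contains no number $|t-a|$ with $t$ a value of $u$ in $B_{2r}$. Its left endpoint $\tau$ is a gap for $a$, and $\delta\le\tau\le C\delta$. In particular $a'$ is near.

All other level sets have density zero at $x$. By Lemma~\ref{lem:density}, a small disc $D\subset B_{r/8}$ about $x$ misses $Z$. Choose components $V,V'$ of $B_r\setminus K$ that meet $D$ and carry the values $a,a'$. By Lemma~\ref{lem:disc} they contain discs of radius $3\eta r$. Choose coordinates in which the centers of these discs are $(0,0)$ and $(l,0)$, with $l>0$. The set $V\cup D\cup V'$ is open, connected and disjoint from $Z$. So it contains a polygonal path $\Gamma$ between the centers. Consider the rectangles
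\[
 Q=(0,l)\times(-2\eta r,2\eta r),\qquad T=(0,l)\times(-\eta r,\eta r).
\]
The vertical sides of $Q$ lie in $V$ and $V'$, and $\overline Q\subset B_r$ by convexity.

We claim that $T\cap Z=\emptyset$. Suppose $z\in T\cap Z$. Close $\Gamma$ along the upper half of $\partial Q$ to get a loop $\Gamma_+$, and along the lower half to get a loop $\Gamma_-$. Neither loop passes through $z$, and their winding numbers about $z$ differ by one. By symmetry, assume that the winding number of $\Gamma_-$ is odd. Let $P$ be the open set of points about which $\Gamma_-$ has odd winding number. Then $z\in P\subset B_r$ and $\partial P\subset\Gamma_-$. Above the line containing the bottom side of $Q$, the loop $\Gamma_-$ misses $Z$. The point $z$ lies more than $\eta r$ above that line. This contradicts Lemma~\ref{lem:pocket}.

Thus $u$ takes only near values in $T$, and its jumps there are at most $2\tau$. Every horizontal segment across $T$ joins $V$ to $V'$, so it meets $K$. By projection, $\calH^1(J_u\cap T)=\calH^1(K\cap T)\ge2\eta r$. Proposition~\ref{prop:weak} now gives
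\[
 \frac c\Lambda\le2\eta r\le\calH^1\big(J_u\cap\{[u]\le2\tau\}\big)\le C\Lambda\,\delta^{\bq-p}.
\]
Since $\Lambda=C/\alpha$, the theorem follows.
\end{proof}

\section{Examples}\label{sec:ex}

In this section $A$ is the identity and $\Omega=(-1,1)^d$. We use the elementary inequality
\begin{equation}\label{eq:taylor}
 |s|^p\ge J^p+pJ^{p-1}(s-J)-C(s-J)^2,\qquad|s|\le1,\quad\tfrac12\le J\le1 .
\end{equation}

\subsection{Sharpness of the exponents}

\begin{proposition}\label{prop:sharp}
Let $1\le q\le2$ and let $\alpha$ be small. There are data with $\|f\|_\infty\le2$ for which some minimizer has at least $c\alpha^{-d}$ values. For $d=2$, there are such data for which every minimizer has jumps of size at most $C\alpha^{2/(q-p)}$ on a set of positive length.
\end{proposition}

\begin{proof}
Let $\rho=L\alpha$, where $L$ is a large constant. We consider two sets $S$ and two functions $u$.

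(a) $S$ consists of at least $c\rho^{-d}$ points, at distance at least $4\rho$ from each other and from $\partial\Omega$. On the balls of radius $\rho$ about them, $u$ takes distinct constant values in $[\frac12,1]$. Elsewhere $u=0$.

(b) $d=2$ and $S=\{0\}\times\{3\rho\le|z_2|\le1\}$. We put $u=1$ within distance $\rho$ of $S$. Elsewhere $u=0$ for $z_1<0$ and $u=\theta$ for $z_1>0$, where $0<\theta\le\frac12$.

Let $\Sigma$ be the set of points of $\Omega$ at distance $\rho$ from $S$, and let $\nu$ be its outer normal. Put $l=\rho/(2d)$ and $T=\{\sigma+t\nu(\sigma):\sigma\in\Sigma,\ |t|<l\}$. The Jacobian of the coordinates $(\sigma,t)$ is $1$ or $(1+t/\rho)^{d-1}$. It is therefore at least $\max\{\frac12,1-|t|/l\}$. Slicing along the normals and using the subadditivity of $t^p$, we obtain for $v\in X$
\[
 \calF(v;T)\ge\int_\Sigma\frac1l\int_0^l|v(\sigma-t\nu)-v(\sigma+t\nu)|^p\,dt\,d\calH^{d-1}(\sigma).
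\]
Apply~\eqref{eq:taylor} with $J=[u](\sigma)$. This gives a function $g$, independent of $v$ and vanishing outside $T$, such that $|g|\le C/\rho$ and
\[
 \calF(v;T)\ge\calF(u;\Sigma)+\int g\,(v-u)-\frac C\rho\int_T|v-u|^2 .
\]

Take $L$ so large that $|\alpha g|\le\frac12$. Put $f=u+\sgn(g)|\alpha g|^{1/(q-1)}$ if $q>1$, and $f=u$ if $q=1$. Then $f=u$ outside $T$, and pointwise
\[
 \frac{|v-f|^q-|u-f|^q}{q\alpha}\ge-g\,(v-u)+\frac c\alpha|v-u|^2 .
\]
For $q>1$ this is the strong convexity of $|\cdot|^q$ on $[-3,3]$, and for $q=1$ it follows from $|\alpha g|\le\frac12$. After increasing $L$, we conclude that
\begin{equation}\label{eq:cal}
 \calE(v)-\calE(u)\ge\calF(v;\Omega\setminus T)+\frac1{q\alpha}\int_{\Omega\setminus T}|v-u|^q-\calF(u;\Omega\setminus\Sigma).
\end{equation}
In case (a) the last term vanishes. So $u$ is a minimizer, which proves the first claim.

In case (b), $\calF(u;\Omega\setminus\Sigma)=4\rho\theta^p$. Let $v$ be a minimizer, and suppose that $\calH^1(K_v\setminus T)<\rho$. Then some horizontal line with $|z_2|<\rho$ misses $K_v$. So do the vertical lines with $\frac12<|z_1|<1$, apart from a set of $z_1$ of measure less than $\rho$. Hence $v$ equals one and the same constant on a set of area at least $\frac12$ in each of these two strips. By~\eqref{eq:cal},
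\[
 \tfrac12(\theta/2)^q\le4qL\alpha^2\theta^p .
\]
Choose $\theta=C\alpha^{2/(q-p)}$ with $C$ so large that this fails. Then $\calH^1(J_v\setminus T)\ge\rho$, while~\eqref{eq:cal} gives $\calF(v;\Omega\setminus T)\le4\rho\theta^p$. Thus $[v]\le4^{1/p}\theta$ on a subset of $J_v$ of positive length.
\end{proof}

\subsection{Failure on square grids}

The proof of Theorem~\ref{thm:lower} cuts along a line of arbitrary direction. A square grid does not allow this, and there the mesh-dependent bound~\eqref{eq:classical} cannot be improved.

\begin{proposition}\label{prop:grid}
Let $d=q=2$, and fix a sufficiently small $\alpha$. For every small $h=1/n$ there are data with $\|f\|_\infty\le2$ such that every minimizer of~\eqref{eq:grid} with values in $[0,1]$ has a nonzero difference of size at most $Ch^{1/(2-p)}$.
\end{proposition}

\begin{proof}
Let $\theta=(4h)^{1/(2-p)}$, so that $h\theta^p=\theta^2/4$. For $z_2>0$, let $u$ equal $1$ if $z_1<0$ and $0$ otherwise. For $z_2<0$, let $u$ equal $\theta$ if $z_1<h$ and $1$ otherwise.

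For a grid function $v$ we have $\calF(v)=h\sum_IF_I(v)$, where $I$ runs over the rows and columns and $F_I$ is the sum of the $p$th powers of the jumps along $I$. On the column $I_0=\{0<z_1<h\}$, $F_{I_0}(u)=\theta^p$. On every other $I$, the function $u$ has a single jump, of size at least $\frac12$. Let $s_I$ be the mean of $v$ on the high side of this jump minus its mean on the low side. Let $\sigma_I$ be the second largest jump of $v$ along $I$, or zero if there is none. Since $(t+\sigma)^p\le t^p+(2^p-1)\sigma^p$ for $t\ge\sigma\ge0$,
\[
 F_I(v)\ge|s_I|^p+(2-2^p)\sigma_I^p .
\]
Apply~\eqref{eq:taylor} and sum over $I\ne I_0$ with weight $h$. The linear terms add up to $\int g\,(v-u)$ with $|g|\le C$, and the quadratic errors to at most $C\|v-u\|_2^2$. Put $f=u+\alpha g$. For small $\alpha$, every minimizer $v$ then satisfies
\begin{equation}\label{eq:gridcal}
 \|v-u\|_2^2+hF_{I_0}(v)+(2-2^p)\,h\sum_{I\ne I_0}\sigma_I^p\le h\theta^p=\theta^2/4 .
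\end{equation}

Suppose that all nonzero jumps of $v$ exceed $(2-2^p)^{-1/p}\theta$. By~\eqref{eq:gridcal}, $v$ has a constant value $b$ on $I_0$, and each row has at most one jump. The upper half of $I_0$ gives $b^2\le\theta^p$, so $b,\theta\le\frac14$ for small $h$. Each row equals $b$ on one entire side of $I_0$. Hence the upper rows contribute at least $b^2$ to $\|v-u\|_2^2$, and the lower rows at least $(b-\theta)^2$. The sum is at least $\theta^2/2$, which contradicts~\eqref{eq:gridcal}.
\end{proof}

\section{Conclusions}\label{sec:con}

We developed a lower bound theory for $\ell_p$-$\ell_q$ image restoration that does not refer to a mesh. In the plane, for the whole range $0<p<1\le q<\infty$, every minimizer is a finite segmentation whose edges have a guaranteed contrast. The dependence on $\alpha$ is optimal for $q\le2$. The bound on the number of regions also holds on grids, where a support shrinking algorithm attains it. The bound on the contrast does not.

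Three questions remain open. For $d\ge3$ and $q\le1+p$ we have Proposition~\ref{prop:weak}, but we have not proved that the number of regions is finite. We do not know whether a uniform contrast bound holds for $d\ge3$. We have also not shown that the exponents are sharp for $q>2$.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:quant}]
The bound $|u_\xi-u|\le\delta$ and the identity $\mathbb Eu_\xi=u$ are the usual properties of dithered quantization. We have $u_\xi=\delta\sum_{k=1}^n1_{\{u\ge(k-\xi)\delta\}}$. By the coarea formula, $u_\xi$ is almost surely a step function, and
\[
 \mathbb E|Du_\xi|(\Omega\setminus J_u)\le|Du|(\Omega\setminus J_u).
\]
The jumps of $u_\xi$ are multiples of $\delta$, so $\phi([u_\xi])\le\delta^{-1}\phi(\delta)[u_\xi]$. As $\phi(\delta)/\delta\le\phi'(0+)$, we get $\mathbb E\,\calF(u_\xi;\Omega\setminus J_u)\le\calF(u;\Omega\setminus J_u)$. At a point of $J_u$, the traces of $u_\xi$ are almost surely the quantized traces of $u$. So $[u_\xi]$ takes at most two consecutive multiples of $\delta$ and has mean $[u]$. Thus $\mathbb E\,\phi([u_\xi])=\phi_\delta([u])$, and Fubini's theorem completes the proof.
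\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:approx}]
(i) Lemma~\ref{lem:quant} gives step functions $u_n\to u$ with $\calF(u_n)\le\calF(u)$, and their level sets form meshes. For $d=2$ we use the density theorem of Braides, Conti and Garroni~\cite{BCG}. It states that a $BV$ function with values in a finite set, on a bounded Lipschitz domain, is an $L^1$ limit of functions with values in that set and with polyhedral jump sets, along which interfacial energies with continuous integrands converge. Apply it to each $u_n$ and take a diagonal sequence. Extending the segments of a jump set to full lines gives a polygonal mesh.

(ii) Since $\phi(1)|Du_n|(\Omega)\le\calF(u_n)$, a subsequence converges in $L^1$ to some $u\in BV(\Omega)$. We may assume that the $N$ values converge too, so $u$ has at most $N$ values $t_i$. Subadditivity of $\phi$ gives $|D\phi(|u_n-t_i|)|\le\calF(u_n;\cdot)$ as measures. Hence, for every open $U\subset\Omega$,
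\[
 |D\phi(|u-t_i|)|(U)\le\liminf\calF(u_n;U).
\]
The measure on the left agrees with $\calF(u;\cdot)$ on $\partial^*\{u=t_i\}$. Choose disjoint compact subsets of these reduced boundaries in $\Omega$ that carry all but an arbitrarily small part of $\calF(u)$. Apply the inequality on disjoint neighborhoods of them and add.
\end{proof}

\end{document}
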